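\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Parallel solutions for ordinal scheduling with many machines:\\ thresholds at $4/3$ and $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal makespan scheduling, jobs are assigned to $m$ identical machines using only the order of their sizes. An algorithm with parallel solutions prepares several assignments, and the best one is used for each input. We ask how many solutions compensate for not knowing the sizes, and we answer this, up to constant factors, for every competitive ratio $r\geq \frac 65$. A number of solutions independent of $m$ suffices for $r\geq \frac 43$. The required number is $\Theta(m)$ for $\frac 54\leq r<\frac 43$, and $\Theta(m^2)$ for $\frac 65\leq r<\frac 54$. Consequently, for a (very large) absolute constant $C$, the best competitive ratio with $M$ solutions is exactly $\frac 43$ if $C\leq M\leq m/2$, and exactly $\frac 54$ if $Cm\leq M\leq m^2/100$.
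\end{abstract}

\section{Introduction}
An input for ordinal scheduling on $m\geq 2$ identical machines, also called a realization, is a sequence of job sizes $p_1\geq p_2\geq\cdots\geq 0$ with finitely many positive terms. A solution assigns every positive integer (a job index) to a machine, and it is fixed before the realization is known. The load of a machine is the total size of its jobs, and the completion time of a solution is its largest load. An $M$-solution algorithm is a collection of $M$ solutions. It is $r$-competitive if, for every realization, one of them has completion time at most $r$ times the optimal offline completion time. We let $N(m,r)$ be the smallest number of solutions of an $r$-competitive algorithm, and we let $R(m,M)$ be the infimum of the competitive ratios of $M$-solution algorithms.

Liu, Sidney, and van Vliet \cite{LSV} studied a single solution. They proved an upper bound of $\frac 53$, and a lower bound of $\frac 32$ for large $m$. Feige and Huang \cite{FH}, working in the language of picking sequences for chores, reduced the upper bound to $\frac 85$, and reported computations that suggest a bound of $1.543$. Epstein \cite{Ep} introduced parallel solutions for this problem. She showed that $R(2,2)=\frac 54$, $R(3,2)=\frac 43$, $R(4,2)\leq 1.375$, and $R(5,2)\leq 1.4$, and that $R(m,2)\geq \frac 43$ for all $m\geq 3$. She also proved that no finite number of solutions is optimal for all realizations.

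Epstein compares these bounds with semi-online scheduling, where the sorted jobs arrive one at a time and reveal their sizes. In that model LPT has competitive ratio $\frac 43-\frac 1{3m}$ \cite{Gr}, and Cheng, Kellerer, and Kotov \cite{CKK} obtained $\frac 54$ for every $m$. Two ordinal solutions cannot match these guarantees. This suggests the question studied here: \emph{how many ordinal solutions does it take to match them, as a function of the number of machines?} It turns out that $\frac 43$ and $\frac 54$ are exactly the first two ratios at which the growth rate of $N(m,r)$ changes.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following bounds hold for every $m\geq 2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{||c||c||}
\hline
\mbox{competitive ratio} & \mbox{number of solutions}\\ \hline
r\geq \frac 43 & N(m,r)\leq C\\ \hline
\frac 54\leq r<\frac 43 & m/2<N(m,r)\leq Cm\\ \hline
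\frac 65\leq r<\frac 54 & m^2/100<N(m,r)\leq Cm^2\\ \hline
\end{array}
\]
In particular, $R(m,M)=\frac 43$ for $C\leq M\leq m/2$, and $R(m,M)=\frac 54$ for $Cm\leq M\leq m^2/100$.
\end{theorem}

Thus, Epstein's lower bound of $\frac 43$ for two solutions is attained by a constant number of solutions. Further solutions do not help at all until their number is linear in $m$. A linear number gives the ratio $\frac 54$, and then there is no improvement until the number is quadratic. In terms of advice given once for the whole input, the three rows correspond to $O(1)$, $\log_2 m\pm O(1)$, and $2\log_2 m\pm O(1)$ bits. We do not optimize $C$, so the exact values of $R(m,M)$ concern very large $m$. We also show that $N(m,r)=\Omega(m^3)$ for $r<\frac 76$.

Parallel solutions for online scheduling, where sizes are revealed but arrive in an arbitrary order, go back to Kellerer et al.\ \cite{KKST}. The work in that model that is closest to ours is by Albers and Hellwig \cite{AH}. They obtain the ratio $\frac 43+\varepsilon$ with $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ schedules, and the ratio $1+\varepsilon$ with $(m/\varepsilon)^{O(\log(1/\varepsilon)/\varepsilon)}$ schedules. They also show that a ratio below $\frac 43$ requires more than $\lfloor m/3\rfloor$ schedules. Related algorithms with advice appear in \cite{RRS}. These results do not carry over to our model, since the algorithms inspect the sizes and the adversary chooses the order. Note also that our upper bounds hold at the thresholds themselves, with no additional $\varepsilon$.

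We use several known ideas: separating large and small jobs \cite{HS}, rounding groups of consecutive jobs \cite{FL}, guessing approximate numbers of jobs \cite{AH}, and pairing jobs from the two ends of a sorted list \cite{LSV}. We add three ingredients. The first is a reduction showing that small jobs cost only a constant factor in the number of solutions, and nothing in the competitive ratio. The second is a set of assignments for large jobs in which only zero, one, or two parameters have to be known exactly. The third is a family of realizations in which four slightly smaller jobs force a solution to know almost exactly where the input ends. This family gives the quadratic lower bound.

\section{Preliminaries}\label{prel}
The upper bounds have the form $1+\frac 1\lambda$ with $\lambda\in\{3,4,5\}$. Solutions refer only to indexes, so in the analysis we scale the realization to have optimal completion time $\lambda$. The total size $W$ then satisfies $W\leq \lambda m$, and our goal is to have loads of at most $\lambda+1$. We say that an algorithm \emph{guesses} a value if it contains a solution for each possible choice of this value.

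A job is \emph{large} if its size exceeds $1$, and otherwise it is \emph{small}. For a sorted list of jobs, $t(s)$ denotes the number of jobs of size strictly above $s$, and $n=t(1)$ is the number of large jobs. The ``last'' jobs of a set are those with the highest indexes. A sorted list is \emph{admissible} for $m$ machines if its large jobs can be assigned to $m$ machines with loads of at most $\lambda$. Such an assignment is called a \emph{packing}. Nothing is assumed about the total size of the small jobs.

A \emph{skeleton} for $m$ machines is an assignment of the jobs $1,\ldots,h$, for some $h\leq\lambda m$. It \emph{fits} a list if $h\geq n$ and all its loads are at most $\lambda+1$. These loads include the small jobs among the first $h$ jobs. A family of skeletons is \emph{complete} if every admissible list is fitted by one of its members. Our method is to construct small complete families, and to extend them to algorithms by one general theorem.

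To \emph{fold} a sorted list onto $\mu$ machines means to give its $i$th and $(2\mu+1-i)$th jobs to machine $i$, for $1\leq i\leq\mu$.

\begin{lemma}\label{fold}
Consider a sorted list with sizes at most $\lambda$. Assume that
\begin{equation}\label{F1}
t(\lambda-1)+t(1)\leq 2\mu ,
\end{equation}
and, if $\lambda\in\{4,5\}$, also that
\begin{equation}\label{F2}
t\left(\tfrac{\lambda+1}2\right)+t(2)\leq 2\mu .
\end{equation}
Then folding the list onto $\mu$ machines assigns all large jobs, with loads of at most $\lambda+1$.
\end{lemma}
\begin{proof}
By (\ref{F1}) there are at most $2\mu$ large jobs. Let $p\geq p'$ be the sizes on machine $i$. If $p>\lambda-1$, then $i\leq t(\lambda-1)$, so $2\mu+1-i>t(1)$ and $p'\leq 1$. If $\frac{\lambda+1}2<p\leq\lambda-1$, which is impossible for $\lambda=3$, then (\ref{F2}) gives $p'\leq 2$ in the same way. Otherwise $p'\leq p\leq\frac{\lambda+1}2$.
\end{proof}

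In particular, folding onto $m$ machines fits every admissible list with $n\leq m$. If $n>m$, we choose a packing in which no machine is empty. We will also use the following standard fact.

\begin{lemma}\label{duo}
If a set of jobs contains $f$ disjoint pairs, each of total size at most $s$, then folding its last $2f$ jobs produces $f$ such pairs.
\end{lemma}
\begin{proof}
Replacing the paired jobs, rank by rank, with the last $2f$ jobs does not increase any size. Number these jobs $1,\ldots,2f$ in sorted order, and let $i\leq f$. The jobs $1,\ldots,i$ have $i$ distinct partners, so one of them has a partner whose number is at most $2f+1-i$. Hence jobs $i$ and $2f+1-i$ have total size at most $s$.
\end{proof}

\section{Algorithms with many solutions}
In this section we prove the upper bounds of Theorem \ref{main}. We begin with the reduction to skeletons, and then treat each value of $\lambda$ separately.

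\subsection{Completing a skeleton}
If the sizes were known, we could complete a fitting skeleton greedily, since some machine always has load at most $\lambda$. With a constant number of guesses the loads are known only approximately, and a job of size close to $1$ leaves no room for an error. We create this room in advance, by preparing a constant fraction of the machines so that they can later be filled well above the average load.

\begin{lemma}\label{reserve}
For every $\lambda$ there is a constant $0<\delta\leq\frac 14$ with the following property. Let $k=\lfloor\delta m\rfloor\geq 1$, and call the index sets $\{ik+1,\ldots,(i+1)k\}$ blocks. Consider a realization with optimal completion time $\lambda$, whose jobs of sizes above $\frac 12$ have total size above $(\lambda-\frac 1{16})m$. Then there are an integer $1\leq \ell<2\lambda$ with $\ell k<m$, and distinct blocks $X_{uv}$ ($1\leq u,v\leq\ell$) of jobs of sizes above $\frac 12$, such that:
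\begin{enumerate}
\item[(a)] Every set consisting of one job from each of $X_{u1},\ldots,X_{u\ell}$ has total size at most $\lambda+1$. For $u=1$, the total size is in $[\lambda-\frac 14,\lambda]$.
\item[(b)] The list of jobs outside $X=\bigcup X_{uv}$ is admissible for $m-\ell k$ machines.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an optimal schedule. The jobs of sizes above $\frac 12$ on one machine form its \emph{bundle}. A bundle has fewer than $2\lambda$ jobs, and by the assumption, at least $m/2$ bundles have total size at least $\lambda-\frac 18$. The \emph{type} of a bundle is the sorted sequence of its sizes, each rounded down to a multiple of $\frac 1{16\lambda}$. The number of types, $\tau$, depends only on $\lambda$. Thus there is a set $H$ of at least $\frac m{2\tau}$ bundles of one type, all of total size at least $\lambda-\frac 18$.

Let $\ell$ be the number of jobs in each of these bundles, and write the indexes of a bundle $y$ as $y_1<\cdots<y_\ell$. For every $v$, the sizes $p_{y_v}$ with $y\in H$ lie in an interval $I_v$ of length $\frac 1{16\lambda}$. Consequently, any $\ell$ jobs with sizes in $I_1,\ldots,I_\ell$, respectively, have total size in $[\lambda-\frac 14,\lambda+\frac 18]$. Let $g=\lfloor |H|/(4\ell)\rfloor$ and $\delta=1/(64\lambda^3\tau)$. Then $g\geq 4\lambda^2k\geq(\ell^2+1)k$, and in particular $\ell k\leq g<m$.

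For every $v$, discard the $g$ bundles of $H$ with the smallest values of $y_v$. The set $H'$ of remaining bundles has at least $\frac 34|H|$ members. Let $U_v$ consist of the $g$ consecutive indexes starting at $\min_{y\in H}y_v$. The jobs of $U_v$ precede the $v$th job of every bundle of $H'$, and so their sizes are in $I_v$.

Since $2g\ell<|H'|$, there is a bundle $y^*\in H'$ that is, for every $v$, not among the $2g$ bundles of $H'$ with the largest values of $y_v$. Let $D_v$ consist of the $g$ consecutive indexes starting at $y^*_v$. At least $g$ bundles of $H'$ have their $v$th job after all jobs of $D_v$. Thus the sizes in $D_v$ are in $I_v$, and they are at most $p_{y^*_v}$.

Each of the sets $U_v$ and $D_v$ contains at least $\ell^2$ blocks. We can therefore choose distinct blocks $X_{1v}\subseteq D_v$ and $X_{uv}\subseteq U_v$ for $u\geq 2$. Property (a) follows, where for $u=1$ the total size is at most that of $y^*$.

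For (b), choose for every $v$ a set of $k$ bundles of $H'$ whose $v$th jobs come after $D_v$. As $g\geq\ell k$, these $\ell$ sets can be taken disjoint. Let $Y$ be the union of the $\ell k$ chosen bundles. Map the $v$th jobs of the $k$ bundles chosen for $v$ onto $X_{1v}$, and map the $v$th jobs of the other chosen bundles onto $X_{2v},\ldots,X_{\ell v}$. This is a bijection from $Y$ to $X$ that never decreases a size. Hence all sizes in $X$ exceed $\frac 12$, and for every $i$, the $i$th largest job outside $X$ is no larger than the $i$th largest job outside $Y$. The optimal schedule has all large jobs outside $Y$ on $m-\ell k$ machines, which proves (b).
\end{proof}

\begin{theorem}\label{complete}
Let $S$ be a non-decreasing function such that, for every $m\geq 1$, there is a complete family of at most $S(m)$ skeletons for $m$ machines. Then $N(m,1+\frac 1\lambda)\leq C_\lambda\cdot S(m)$, where $C_\lambda$ depends only on $\lambda$.
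\end{theorem}
\begin{proof}
Let $A=4\lambda m$. For $1\leq i\leq A$, the jobs $i+A,i+2A,\ldots$ form a \emph{chunk}, which is always assigned as one unit. Each of its jobs is no larger than the average of the $A$ consecutive jobs ending with it. So, as in the treatment of periodic sets in \cite{Ep}, a chunk has size at most $W/A\leq\frac 14$. The \emph{items} are the first $A$ jobs and the $A$ chunks. They form two sorted lists.

If $m$ is bounded by a constant depending on $\lambda$, we guess the assignment of all items. One guess assigns the first $A$ jobs as an optimal schedule does, and adds each chunk to a least loaded machine. Its loads are at most $\lambda+\frac 14$. From now on we may assume that $m$ is large. We take $\delta$ and $k$ from Lemma \ref{reserve}, so $k\geq\delta m/2$.

\emph{Estimates.} Split each of the two lists into groups of $b=\lfloor k/(16\lambda)\rfloor$ consecutive items, where the last group may be shorter. The \emph{estimate} of an item is the size of the first item of its group, rounded up to a multiple of $\eta=\delta/(128\lambda)$. An estimate is never below the true size. By a telescoping sum in each list, the total error is at most
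\[
2b\lambda+2A\eta\leq \frac k8+\frac{\delta m}{16}\leq\frac k4\leq\frac m{16}.
\]
The numbers of groups and of possible values are bounded in terms of $\lambda$. We guess all estimates.

\emph{First stage.} Let $B$ be the total size of the jobs of sizes above $\frac 12$. We guess whether $B\leq(\lambda-\frac 1{16})m$. If so, we guess a fitting skeleton for $m$ machines and apply it.

Otherwise, we guess $\ell$ and the blocks $X_{uv}$ of Lemma \ref{reserve}. The blocks lie among the first $2\lambda m$ indexes, so the number of options is constant. For every $u$ we use $k$ machines, where the $i$th one receives the $i$th job of each of $X_{u1},\ldots,X_{u\ell}$. The $k$ machines for $u=1$ are called \emph{reserved}. We guess a skeleton for the other $m-\ell k$ machines that fits the list of jobs outside $X$, and apply it to this list. The next $k$ unassigned jobs are small, and we add one of them to each reserved machine.

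In both cases, all large jobs are now assigned, all loads are at most $\lambda+1$, and all assigned jobs have indexes of at most $A$.

\emph{Second stage.} We take the remaining jobs among the first $A$ in order of their indexes, followed by the chunks. Each item goes to a machine whose estimated load is currently the smallest. The resulting solution depends only on the guesses, and there are at most $C_\lambda\cdot S(m)$ combinations of guesses.

Assume that the guesses are correct. Consider an item of the second stage, of true size $p\leq 1$, and let $L$ be the smallest estimated load just before it is assigned. It suffices to show that $L+p\leq\lambda+1$. If $p\leq\frac 12$, this follows from $L\leq\lambda+\frac 1{16}$.

If $p>\frac 12$, every item assigned so far is a job of size above $\frac 12$, since it belongs to $X$ or has a smaller index. If $B\leq(\lambda-\frac 1{16})m$, we get $L\leq \frac Bm+\frac 1{16}\leq\lambda$. Otherwise, every reserved machine has received an additional job of size above $\frac 12$, and its load is at least $\lambda+\frac 14$. The estimated loads of the other $m-k$ machines then add up to at most
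\[
\lambda m+\frac k4-k\left(\lambda+\frac 14\right)=\lambda(m-k),
\]
and again $L\leq\lambda$.
\end{proof}

\subsection{A constant number of solutions}
\begin{theorem}\label{t3}
We have $N(m,\frac 43)=O(1)$.
\end{theorem}
\begin{proof}
Let $\lambda=3$. In a packing, a machine has at most two large jobs, and a job of size above $2$ is alone. Thus $t(2)+t(1)\leq 2m$. By Lemma \ref{fold}, the single skeleton that folds the list onto $m$ machines is a complete family, and we apply Theorem \ref{complete}.
\end{proof}

\subsection{A linear number of solutions}
Let $\lambda=4$. For integers $0\leq q\leq m$ and $0\leq w\leq 2(m-q)$, we define a skeleton $\mathcal{A}(w,q)$. The jobs $w+1,\ldots,w+3q$ form its \emph{window}. They are assigned to $q$ machines, where the $j$th machine receives the jobs
\[
w+j,\qquad w+2q+1-j,\qquad w+2q+j .
\]
The list of jobs outside the window is folded onto the other $m-q$ machines. The assigned jobs are exactly the first $2m+q$ jobs. There are $\Theta(m^2)$ such skeletons, and we show that $O(m)$ of them suffice.

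\begin{theorem}\label{t4}
We have $N(m,\frac 54)=O(m)$.
\end{theorem}
\begin{proof}
The skeleton $\mathcal{A}(m,0)$ fits all admissible lists with $n\leq m$, so assume that $n>m$. Let the packing have $a$ machines with one job, $b$ machines with two jobs of sizes at most $\frac 52$, $c$ other machines with two jobs, and $k$ machines with three jobs. Let $u=b+c+k=m-a\geq 1$. We have $n=m+b+c+2k$, and
\[
t(3)\leq a,\qquad t(\tfrac 52)\leq a+c,\qquad t(2)\leq m-k .
\]
All jobs of the triples, and the smaller job of every pair, have sizes of at most $2$. The two smaller jobs of every triple, and the smaller job of each of the $c$ pairs, have sizes below $\frac 32$. Therefore,
\begin{equation}\label{tails}
p_j\leq 2\ \mbox{ for } j>n-3k-b-c,\qquad p_j\leq\tfrac 32\ \mbox{ for } j>n-2k-c .
\end{equation}

Note that if $q=k$ and the window contains only large jobs, then the remaining list satisfies the conditions of Lemma \ref{fold} with $\mu=m-k$. Indeed, $a+(n-3k)=2(m-k)$, and $t(\frac 52)\leq t(2)\leq m-k$.

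If $3(b+c)>k$, then $b+c>u/4$. So at least one of the following cases holds.

\medskip\noindent\emph{Case 1: $c>u/8$.} Take $q=k$ and any $w$ with $n-3k-c\leq w\leq n-3k$. The window contains only large jobs. By (\ref{tails}), each of its machines has load at most $2+\frac 32+\frac 32=5$, so the skeleton fits.

\medskip\noindent\emph{Case 2: $b>u/8$.} Take any $q$ with $k\leq q\leq k+b/2$, and let $w=n-k-2q$. By (\ref{tails}), all sizes in the window are at most $2$. The second and third jobs of its $j$th machine are $n-k+1-j$ and $n-k+j$. For $j\leq k$, both have sizes of at most $\frac 32$. For $j>k$, the third job is small. In both situations the load is at most $5$. The remaining list has $w$ large jobs. It satisfies (\ref{F1}) and (\ref{F2}) with $\mu=m-q$, because
\[
a+w=2(m-q)\qquad\mbox{and}\qquad (a+c)+(m-k)=2m-2k-b\leq 2(m-q).
\]

\noindent\emph{Case 3: $3(b+c)\leq k$.} Take $q=k$ and $w=m-k$. The window ends with job $m+2k\leq n$, so it contains only large jobs. Each of its machines has load at most $2+p_{m+1}+p_{m+k+1}$. Let $y=p_{m+1}$ and $v=b+c$. If $y\leq\frac 32$, we are done.

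Otherwise, note that exactly $m-k+v$ large jobs are outside the triples of the packing. So at least $k+1-v$ of the first $m+1$ jobs belong to triples. These triples are distinct since $y>\frac 32$, and their other jobs have sizes below $3-y$. Hence the last $2(k+1-v)$ large jobs have sizes below $3-y$. The first of them has index $m+3v-1\leq m+k+1$, and so the load is at most $5$.

\medskip
It remains to count. Let $d$ be the largest power of $2$ not exceeding $\max\{1,u/16\}$, so $u<32d$. In Case 1 there are $c+1\geq d$ consecutive options for $w$, and we choose one for which $d$ divides $w-m$. In Case 2 there are $\lfloor b/2\rfloor+1\geq d$ consecutive options for $q$, and we choose a multiple of $d$. In both cases $q\leq u$ and $|w-m|\leq u$. Thus these cases use $O(d)$ pairs $(w,q)$ for each $d$, and $O(m)$ pairs over all powers of $2$ up to $m$. Case 3 uses only pairs with $w+q=m$. We have found a complete family of size $O(m)$, and we apply Theorem \ref{complete}.
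\end{proof}

\subsection{A quadratic number of solutions}
Let $\lambda=5$. A \emph{duo} is a pair of large jobs of total size at most $3$. A machine may receive two duos, or a duo and a job of size at most $3$, or three jobs of sizes at most $2$.

Consider an admissible list with $n>m$, and its packing. Let $P$ machines have one or two jobs, and let $Q$ machines have four jobs. A triple of the packing is \emph{low} if all its sizes are at most $2$, and otherwise it is \emph{high}. Let there be $T$ low triples and $G$ high triples, and let $F=G+2Q$. The two smaller jobs of a high triple form a duo, and a quadruple splits into two duos. This gives $F$ disjoint duos. Counting machine by machine, we get
\begin{gather}
t(4)+t(1)\leq 2m+T+F, \label{c1}\\
t(3)\leq P,\qquad t(3)+t(2)\leq 2P+G=2m-2T-F. \label{c2}
\end{gather}
The last $3T+2F$ large jobs are called the \emph{tail}. The low triples and the duos show that all sizes in the tail are at most $2$. Since no machine is empty, at least $P+G$ jobs precede the tail.

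Each of our skeletons assigns a set $X$ of large jobs to $x$ machines with loads of at most $6$, and folds the other jobs onto $m-x$ machines. Let $t'(2)$ be the number of jobs outside $X$ of sizes above $2$. By (\ref{c1}) and Lemma \ref{fold}, the result is a fitting skeleton provided that
\begin{equation}\label{ok}
|X|-2x\geq T+F\qquad\mbox{and}\qquad t(3)+t'(2)\leq 2m-2x .
\end{equation}
Knowing $n$, $T$, and $F$ exactly would suffice, but this requires $\Theta(m^3)$ guesses. We show that if $T$ and $F$ are both large, then jobs can be exchanged between the machines, and approximate values suffice.

\begin{theorem}\label{t5}
We have $N(m,\frac 65)=O(m^2)$.
\end{theorem}
\begin{proof}
Lists with $n\leq m$ need one skeleton. For the other lists we guess $n$, for which there are $O(m)$ options, and we show that $O(m)$ further guesses suffice. The theorem then follows from Theorem \ref{complete}. Let $s=\min\{T,F\}$.

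\medskip\noindent\emph{Case 0: $s<104$.} We guess $T$ and $F$, for which there are $O(m)$ options. Fold the last $2F$ large jobs into duos (Lemma \ref{duo}), and put two duos on each machine. Assign the other $3T$ jobs of the tail three to a machine. If $F$ is even, then $x=T+F/2$, and (\ref{ok}) follows from (\ref{c2}).

If $F$ is odd, then $G$ is odd. Let $x=T+(F+1)/2$ and $\mu=m-x=P+(G-1)/2$, and assign the leftover duo together with job $\mu+1$. Since $P<\mu+1\leq P+G$, this job has size at most $3$ and precedes the tail. We have $|X|-2x=T+F$. If $p_{\mu+1}>2$, then $t(3)+t'(2)\leq 2P+G-1=2\mu$. Otherwise $t(3)\leq t(2)\leq\mu$. So (\ref{ok}) holds.

\medskip
From now on $s\geq 104$. Call a duo \emph{strong} if its larger size is at most $\frac 32$ and its smaller size is at most $\frac 43$. The two middle jobs of a quadruple form a strong duo, and we split every quadruple accordingly. A high triple whose duo is not strong is called \emph{weak}, and $V$ denotes the number of weak triples. The sizes $\alpha\geq\beta\geq\gamma$ of a weak triple satisfy
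\begin{equation}\label{weak}
\alpha<\tfrac 52\qquad\mbox{and}\qquad 2\alpha+\gamma<6 .
\end{equation}
Indeed, if $\beta>\frac 32$, then $\alpha+\gamma<\frac 72$ and $\alpha<\frac 52$. If $\gamma>\frac 43$, then $\alpha\leq 5-2\gamma<\frac 73$ and $2\alpha+\gamma\leq 10-3\gamma<6$. We also use the fact that every low triple contains a job of size at most $\frac 53$.

In each remaining case we guess a power of two $2\leq d\leq m$. The skeleton has $f$ duos on $f/2$ machines, and $z$ machines with three jobs of the tail each, where $f$ and $z$ are multiples of $d$. For each $d$ there will be $O(m/d)$ further options, which add up to $O(m)$.

\medskip\noindent\emph{Case 1: $V\leq F/2$.} Let $d$ be the largest power of $2$ not exceeding $s/52$. Among the $F$ duos, at least $G-V+Q\geq F/4$ are strong. Two strong duos and two jobs of sizes at most $\frac 53$ can be regrouped into three duos: the two larger jobs of the strong duos are paired, and each smaller job is paired with one of the new jobs. Taking the new jobs from low triples, we find $F+\lfloor s/8\rfloor$ disjoint duos.

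Choose multiples of $d$ of the form $z=T-i$ and $f=F+j$, with $4d\leq i<5d$ and $5d\leq j<6d$. Then $i\leq j\leq\frac 32 i$ and $j\leq s/8$. Fold the last $2f$ large jobs into duos, and assign the preceding $3z$ jobs three to a machine. These jobs are in the tail, as $3z+2f\leq 3T+2F$. We have
\[
|X|-2x=z+f\geq T+F\qquad\mbox{and}\qquad 2x=2z+f\leq 2T+F,
\]
so (\ref{ok}) follows from (\ref{c2}). One of $z$ and $f$ is $O(d)$, and hence there are $O(m/d)$ options.

\medskip
In the last two cases $V>F/2$. We let $d$ be the largest power of $2$ not exceeding $F/52$, and $g=6d$. The skeleton has $g$ additional machines with three jobs each, so
\[
x=g+z+f/2\qquad\mbox{and}\qquad |X|-2x=g+z+f .
\]
We use integers $d\leq i<2d$ and $0\leq j<d$, chosen to make $z$ and $f$ multiples of $d$. They satisfy
\begin{equation}\label{ij}
j\leq i,\qquad 3i-2j\leq g,\qquad 2i-j\leq g .
\end{equation}

\noindent\emph{Case 2: $V>F/2$ and $T\leq 4F$.} Let $\alpha^*$ be the $\lceil V/2\rceil$th largest value of $\alpha$ among the weak triples. At least $V/2>13d$ jobs have sizes in $(2,\alpha^*]$. By (\ref{weak}), at least $V/2$ large jobs have sizes below $6-2\alpha^*$. Choose a multiple $w$ of $d$ with $t(2)-13d\leq w\leq t(2)-12d$. Each additional machine receives two of the jobs $w+1,\ldots,w+2g$ and one of the last $g$ large jobs. Its load is at most $6$.

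Let $z=T+i$ and $f=F-g-j$. Deleting the last $g$ large jobs destroys at most $g$ duos, so the preceding $2f$ jobs can be folded into duos. The $3z$ jobs before them are assigned three to a machine. By (\ref{ij}),
\[
g+2f+3z\leq 3T+2F,\qquad g+z+f\geq T+F,\qquad 2x\leq 2T+F+2g .
\]
The first inequality shows that all these jobs are in the tail. As $t'(2)=t(2)-2g$, the other two give (\ref{ok}). Both $z$ and $f$ are $O(d)$, and there are $O(m/d)$ options for $w$.

\medskip\noindent\emph{Case 3: $V>F/2$ and $T>4F$.} By (\ref{weak}), $t(\frac 52)\leq P+G-V$. Choose a multiple $w$ of $d$ with $P+G-7d\leq w\leq P+G-6d$. As $V\geq 7d$, the jobs $w+1,\ldots,w+g$ have sizes of at most $\frac 52$. They precede the tail.

Let $z=T-g+i$ and $f=F-j$, and fold the last $2f$ large jobs into duos. Since $2f+2g\leq 4F<T$, the preceding $2g$ jobs have sizes of at most $\frac 53$. Each additional machine receives two of them and one of the jobs $w+1,\ldots,w+g$, for a load of at most $\frac{10}3+\frac 52<6$. The $3z$ jobs before these $2g$ jobs are assigned three to a machine. By (\ref{ij}),
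\[
2f+2g+3z\leq 3T+2F,\qquad g+z+f\geq T+F,\qquad 2x\leq 2T+F+g .
\]
Again, the first inequality shows that we stay in the tail. We have $t'(2)\leq\max\{t(2)-g,\,w\}$ and $w\leq P+G-g$. By (\ref{c2}), we get $t(3)+t'(2)\leq 2P+G-g\leq 2m-2x$, and (\ref{ok}) holds. There are $O(m/d)$ options for $z$. Since $P+G=m-T-Q$, we have $|w-(m-z)|=O(d)$. Also $f=O(d)$, so given $z$ there are $O(1)$ options for $w$ and $f$.
\end{proof}

\subsection{Discussion}
The constant in Theorem \ref{complete} is enormous, because it enumerates all estimates. We do not know the smallest number of solutions that gives the ratio $\frac 43$ for every $m$. A single solution is not enough \cite{LSV}.

We also do not know where the quadratic range ends. Theorem \ref{t5} and Proposition \ref{l3} below show that the infimum of the ratios attainable with $O(m^2)$ solutions lies in $[\frac 76,\frac 65]$. By Theorem \ref{complete}, it suffices to study skeletons in order to improve the upper bound to $\frac 76$. The proof of that theorem applies to $\lambda=6$ without change.

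\section{Lower bounds for many solutions}
In this section the sizes are integers, and $n$ denotes the number of jobs of positive size. When we count the jobs of a machine, we count only these jobs. A solution \emph{serves} a realization if its completion time is at most $r$ times the optimal one.

The first construction extends two of the inputs that Epstein \cite{Ep} uses for two solutions and $m\geq 4$. It is an ordinal counterpart of the linear lower bound in \cite{AH}.

\begin{proposition}\label{l1}
For $r<\frac 43$, we have $N(m,r)\geq\lfloor m/2\rfloor+1$.
\end{proposition}
\begin{proof}
For $0\leq i\leq m/2$, take $i$ jobs of size $3$, then $m-2i$ jobs of size $2$, and $m+i$ jobs of size $1$. There are $2m$ jobs, of total size $3m$. The optimal completion time is $3$, using $i$ machines with $\{3\}$, $m-2i$ machines with $\{2,1\}$, and $i$ machines with $\{1,1,1\}$. In a solution serving this realization all loads equal $3$. So exactly $i$ of its machines have precisely one of the first $2m$ jobs. Thus no solution serves two values of $i$.
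\end{proof}

For the next bound we scale realizations of this kind, and add one machine with four slightly smaller jobs.

\begin{proposition}\label{l2}
For $r<\frac 54$, we have $N(m,r)\geq (m^2-1)/96$.
\end{proposition}
\begin{proof}
Let $h=\lfloor m/2\rfloor$. For $0\leq a\leq h$ and $0\leq c\leq h-1$, let $b=m-1-a-c\geq 0$. Consider the realization with $a$ jobs of size $12$, $b$ jobs of size $8$, $b+3c$ jobs of size $4$, and four jobs of size $3$. Its optimal completion time is $12$, using $a$ machines with $\{12\}$, $b$ machines with $\{8,4\}$, $c$ machines with $\{4,4,4\}$, and one machine with $\{3,3,3,3\}$. There are $h(h+1)\geq(m^2-1)/4$ such realizations, and each is determined by $a$ and $n=a+2b+3c+4$. In all of them $a\leq h\leq a+b$. We show that one solution serves at most $24$ of them.

Give the sizes $12,8,4,3$ the weights $3,2,1,1$, respectively. The total weight is $3m+1$. The load of a machine is four times its weight, minus the number of its jobs of size $3$. In a solution serving the realization, all loads are at most $14$. Hence a machine of weight above $3$ has weight exactly $4$, and it contains at least two of the last four jobs. We call such a machine \emph{heavy}. There is at least one heavy machine, and there are at most two. It follows that at most one machine has weight below $3$.

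Jobs of size $12$ are alone, and any other machine with a single job has weight below $3$. So the number of machines with a single job is $a$ or $a+1$. For a given $n$, the solution therefore serves at most two realizations.

Suppose that the solution serves realizations with $n_0<n_1<n_2<n_3$ jobs, where consecutive values differ by at least $4$. For $i=1,2$, let $H_i$ be a heavy machine for the realization with $n_i$ jobs. In the realization with $n_3$ jobs, each of the first $n_i$ jobs has size at least $4$, and the loads are at most $14$. Thus $H_i$ has at most three of the first $n_i$ jobs. Being heavy, it has exactly three: two from $\{n_i-3,\ldots,n_i\}$, and one further job $j_i\leq n_i-4$. In the realization with $n_3$ jobs, job $j_i$ must have size $4$, since otherwise the load is at least $16$. This implies $j_i>h$.

The machines $H_1$ and $H_2$ are distinct, since $H_1$ has three of the first $n_1$ jobs and $H_2$ has at most one. In the realization with $n_0$ jobs, the only job that $H_i$ can have is $j_i$, and its size is not $12$ because $j_i>h$. So both machines have weight below $3$, a contradiction.

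The values of $n$ that the solution serves can therefore be covered by three intervals of four integers each. Hence it serves at most $2\cdot 12=24$ realizations.
\end{proof}

For $m\geq 6$ we have $(m^2-1)/96>m^2/100$, and for $m\leq 5$ we have $m^2/100<1$. Theorem \ref{main} now follows from Theorems \ref{t3}, \ref{t4}, and \ref{t5}, and Propositions \ref{l1} and \ref{l2}. Our last bound limits the extent of the quadratic range.

\begin{proposition}\label{l3}
For $r<\frac 76$, we have $N(m,r)\geq\lfloor m/4\rfloor^4/(6m)$.
\end{proposition}
\begin{proof}
For $i=3,4,5,6$, take $x_i$ jobs of size $i$, where $1\leq x_i\leq\lfloor m/4\rfloor$. Add jobs of size $1$ to reach a total size of $6m$. The optimal completion time is $6$, since the jobs of sizes above $1$ can be placed on separate machines. At least $\lfloor m/4\rfloor^4/(6m)$ of these realizations share one value of $n$. We show that a solution serves at most one of them.

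In a solution serving a realization, all loads equal $6$. The machines with one job are those with a job of size $6$, and the machines with three jobs are those with a job of size $4$. Thus the solution and $n$ determine $x_6$. They also determine the indexes of the jobs of size $4$, which are the first jobs of the machines with three jobs. This gives $x_4$ and $x_6+x_5$. Finally, $x_3$ is determined by $6m-n=5x_6+4x_5+3x_4+2x_3$.
\end{proof}

\end{document}
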